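# Which Libraries of Imputation Functions Can Be Searched Safely? A Characterization for the MARS Mean Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how far the MARS framework of Carlson and Dell (2025) can be protected against a researcher who picks the imputation function after seeing the validation labels. We consider the mean of a bounded label and a library of bounded imputation functions that is fixed before annotation. Let $\gamma_j$ be the largest margin at which differences of ensembles from the library can produce every sign pattern on $j$ records. With $n$ labels and a corpus of at least $8n$ records, every annotation rule leaves a worst-case expected spread of at least $\gamma_{2n}/4$ among the MARS estimates. We construct a rule that gives every record the same annotation probability and has expected spread of order at most $\sum_j\gamma_j/\max(j,n)$. The choice within a fixed library can therefore be made negligible relative to $n^{-1/2}$, uniformly over data distributions and corpus sizes, if and only if $\sqrt j\,\gamma_j\to0$. In that case the least favorable choice can be made asymptotically as accurate as the best ensemble is under independent annotation. If the variances are also bounded away from zero, the usual confidence intervals cover simultaneously, with no multiplicity correction.

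## 1 Introduction

A researcher who measures a concept in text can choose among many models, prompts, and tuning parameters. Carlson and Dell (2025) motivate their MARS (Missing At Random Structured Data) framework partly by the risk that this freedom will be used to obtain a preferred result. Their remedy is to annotate a random validation sample and use it to debias the imputations. The resulting estimator is unbiased for every fixed imputation function.

This guarantee holds for one imputation function at a time. Two debiased estimates generally differ by an amount of the same order as their standard errors, so a researcher who tries several can still choose the answer. The revised version of their paper notes this limitation and requires the imputation function to be fixed relative to the estimation data. That requirement is hard to enforce once a validation sample is public.

We determine when the requirement can be dropped. The difference between two MARS estimates depends on which records were annotated, but not on their labels. Whoever draws the validation sample can therefore try to make these differences small in advance, for a whole library of imputation functions. Throughout, labels and imputations are bounded, the estimand is a mean, and the library is specified before annotation. We make three contributions.

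First, we prove two lower bounds. Under independent annotation, a confidence set that sees only the reported classifier, and is valid under a search over a growing number of classifiers, has no more local power than the labels alone provide. Under any annotation rule, even one that uses the labels and arbitrary weights, the worst-case spread of the MARS estimates is bounded below by a shattering margin of the library.

Second, we construct an annotation rule whose spread is controlled by the same margins, for every library. It matches the lower bound up to a constant when the margins decay like $j^{-p}$ with $0<p<1$, including the critical case $p=1/2$. Each record keeps exactly its original annotation probability. The variance of any fixed MARS estimator rises by at most a factor that can be taken arbitrarily close to one. Obtaining these three properties together for an arbitrary library is the main technical step.

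Third, we characterize the fixed libraries for which search can be made asymptotically harmless, uniformly over data distributions. They are exactly those with $\sqrt j\,\gamma_j\to0$. For such a library the researcher may select or tune on the estimation labels and then report the usual MARS interval, provided the variances are bounded away from zero. If some ensemble is consistent, every selection attains the MARS efficiency bound.

The construction is an existence result. Its constants are large, and we make no claim about its running time.

Section 2 reviews related work. Section 3 states the results and describes the annotation rule. Section 4 applies the results to several libraries, and Section 5 concludes. Proofs of the main results are in the Appendix.

## 2 Literature

**Debiased inference with predictions.** The MARS mean estimator is the augmented inverse probability weighted estimator of Robins et al. (1994). It also underlies prediction-powered inference (Angelopoulos et al., 2023) and design-based supervised learning (Egami et al., 2023). These methods take the predictor as given or train it on separate folds. We keep the estimator and change the joint distribution of the annotation indicators.

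**Specification search.** Baumann et al. (2025) document that choices of model and prompt can change empirical conclusions, and Chou et al. (2026) study deliberate selection among similarly accurate models. A standard response to selection is to widen intervals until they cover simultaneously (Berk et al., 2013). We identify libraries for which design makes widening unnecessary.

**Balanced sampling and experimental design.** The cube method (Deville and Tillé, 2004) and the Gram–Schmidt walk design (Harshaw et al., 2024) balance covariates while preserving inclusion probabilities. Cytrynbaum (2026) gives upper and lower bounds on the efficiency that design can deliver over smoothness classes. Those bounds concern the variance for an outcome function fixed before randomization, whereas our function is chosen afterwards. Bansal (2019) rounds fractional vectors by a martingale with nearly uncorrelated increments, subject to linear constraints. We use that idea, with an arbitrary symmetric convex constraint.

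**Discrepancy and shattering.** The spread of the estimates is a discrepancy. Sharp rates are known for finite classes (Spencer, 1985) and halfspaces (Matoušek, 1995). Mendelson (2011) uses chaining to improve on random signs for subgaussian classes. The use of volume goes back to Gluskin (1989) and Giannopoulos (1997), and Dadush et al. (2018) show that volumes determine hereditary discrepancy in any norm up to a logarithm. Rudelson and Vershynin (2006) relate volume to shattering, and our Lemma 1 is a variant of their cell-counting argument.

These last two papers are the closest antecedents of our upper bound, and together they point to the existence of one well-balanced sample. Inference needs a distribution over such samples with exact marginals and almost no excess variance in any direction. Lemmas 3 and 4 supply it. To our knowledge, neither this design nor the resulting characterization has appeared before. Repeated halving (Matoušek et al., 1993) and the fooling-function argument in Theorem 1 (see Novak, 1988) are standard.

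## 3 Searching over Imputation Functions

### 3.1 Modeling the Search

A corpus has $N$ records. Record $i$ consists of unstructured data $U_i\in\mathcal U$, which are always observed, and a ground truth label $M_i^*$, which is observed if $A_i=1$. The estimand is $\theta=E[M_i^*]$. The expected number of labels is $n$, with $1\le n\le N$, and the annotation score is $\pi=n/N$.

**Assumption 1** (Bounded labels)**.** *The pairs $(U_i,M_i^*)$ are iid with law $P$, and $|M_i^*|\le1$.*

**Assumption 2** (Prespecified library)**.** *The library $\mathcal F$ is a nonempty countable set of measurable functions $f:\mathcal U\to[-1,1]$. It does not depend on the data and is known when annotation is designed.*

Countability only avoids questions of measurability. In the examples, an uncountable family stands for a countable dense subfamily. An *ensemble* is a finite convex combination of members of $\mathcal F$.

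The MARS estimator based on $f$ is

$$\hat\theta_f=\frac1N\sum_{i=1}^N\hat\varphi_i(f),\qquad \hat\varphi_i(f)=f(U_i)+\frac{A_i}{\pi}\big(M_i^*-f(U_i)\big).$$

Under independent annotation its variance is $V_f/n$, where

$$V_f=\pi\operatorname{Var}(M_i^*)+(1-\pi)E\big[(M_i^*-f(U_i))^2\big].$$

Let $V^*$ be the infimum of $V_f$ over ensembles. The usual interval is

$$\mathrm{CI}_f=\Big[\hat\theta_f\pm z_{1-\alpha/2}\sqrt{\hat V_f/n}\Big],\qquad \hat V_f=\pi\Big(\frac1N\sum_i\hat\varphi_i(f)^2-\hat\theta_f^2\Big).$$

For lower bounds we allow more freedom. An *annotation rule* produces a set $S$ with $E|S|\le n$ and real weights $w_i$ that vanish outside $S$. It may use the corpus, the library, and even all the labels. The same weights serve every $f$:

$$\hat\theta_f=\frac1N\sum_if(U_i)+\sum_iw_i\big(M_i^*-f(U_i)\big).$$

This covers nonconstant and adaptive annotation scores. The rule is *equally weighted* if $w_i=A_i/n$, which gives the estimator above.

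The scope for search is measured by the *spread*

$$\Delta=\sup_{f,g\in\mathcal F}(\hat\theta_f-\hat\theta_g)=\sup_{h\in\mathcal H}\sum_i\Big(w_i-\frac1N\Big)h(U_i),\tag{1}$$

where $\mathcal H$ is the set of differences of two ensembles. The set $\mathcal H$ is convex and symmetric. Below, $c$ and $C$ denote positive universal constants that may change between occurrences.

### 3.2 The Cost of Search under Independent Annotation

Under independent annotation,

$$n\operatorname{Var}(\hat\theta_f-\hat\theta_g)=(1-\pi)E[(f(U_i)-g(U_i))^2].$$

One might hope to correct for the search afterwards. If the alternatives are not disclosed, however, a correction for a growing search costs the entire first-order gain from imputation.

Suppose labels are binary. A reader sees only $\{(F_i,A_i,A_iM_i^*)\}_{i\le N}$, where $F_i$ is the prediction of the reported classifier.

**Proposition 1.** *Let annotation be independent with constant score, and let $K_n\to\infty$ at any rate. Suppose the reader's confidence set $\mathcal C_n$ has asymptotic coverage at least $1-\alpha$, uniformly over data distributions, libraries of $K_n$ binary classifiers, and randomized rules for selecting one from the observed data. Now let a single classifier be reported without search, with $(M_i^*,F_i)$ having a fixed law that gives positive probability to all four cells. Then for every $a\ne0$,*

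$$\limsup_{n\to\infty}P\big(\theta+a/\sqrt n\notin\mathcal C_n\big)\le\Phi\Big(\frac{|a|}{\sqrt{\theta(1-\theta)}}-z_{1-\alpha}\Big).$$

The right side is the power of the best one-sided test that uses the labels alone. It does not depend on the accuracy of the classifier. We therefore turn to the design of the validation sample.

### 3.3 A Lower Bound for Every Annotation Rule

**Definition 1.** Points $u_1,\dots,u_j$ are *shattered at margin $\gamma$* if, for every $s\in\{-1,1\}^j$, some $h\in\mathcal H$ has $s_ah(u_a)\ge\gamma$ for all $a$. The *$j$-th margin* $\gamma_j$ is the supremum of such $\gamma$ over all choices of $j$ points.

We have $2\ge\gamma_1\ge\gamma_2\ge\dots\ge0$. The sequence is the inverse of the fat-shattering dimension of $\mathcal H$ (Alon et al., 1997). Ensembles enter even if the researcher never forms one, because a library and its convex hull have the same spread.

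**Theorem 1.** *Under Assumptions 1 and 2, let $n$ be an integer and $N\ge8n$. Every annotation rule satisfies*

$$\sup_PE[\Delta]\ge\frac{\gamma_{2n}}4.$$

*Every equally weighted rule also satisfies*

$$\sup_PE[\Delta]\ge\frac1{8n}\max_{2\le j\le2n}j\gamma_j.$$

Intuitively, a budget of $n$ labels leaves half of $2n$ shattered document types unexamined. The researcher can move the imputations on those types without being corrected.

### 3.4 Robust and Efficient Inference after Search

The next theorem shows that shattering is essentially the only obstacle. Define

$$\Psi(n)=\sum_{j=1}^N\frac{\gamma_j}{\max(j,n)}.$$

**Theorem 2.** *Under Assumption 2, for every $\delta\in(0,1/2]$ there is an equally weighted rule that uses no labels and has the following properties, conditionally on any corpus and any labels:*

1. *$P(A_i=1)=\pi$ for every $i$.*
2. *$\operatorname{Var}(\sum_iv_iA_i)\le(1-\delta)^{-1}\pi(1-\pi)\sum_iv_i^2$ for every $v\in\mathbb R^N$.*
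3. *$(E[\Delta^2])^{1/2}\le e^{C/\delta}\,\Psi(n)$.*

By the first property, each label is missing at random with a known score, as MARS requires. Only independence across records is given up. By the second, any fixed imputation function, including one outside the library, has variance at most $(1-\delta)^{-1}V_f/n$.

For $n\ge2$, monotonicity of the margins gives

$$\Psi(n)\le\frac2n+\frac{\log N}{n}\max_{2\le j\le2n}j\gamma_j.$$

Thus for $N\ge8n$ and every library, the rule with $\delta=1/2$ is minimax among equally weighted rules up to a factor $C\log N$ and an additive $C/n$. Theorem 4 removes the logarithm in the cases that decide whether search matters. Before stating it, we give the consequence for inference.

**Theorem 3.** *Under Assumptions 1 and 2, let $n\to\infty$, and let $N$, $P$, and $\mathcal F$ vary with $n$. Suppose $\sqrt n\,\Psi(n)\to0$. Then there are equally weighted rules, which use neither the labels nor $P$ and give every record annotation probability $\pi$, such that $nE[\Delta^2]\to0$ and*

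$$nE\Big[\sup_{f\in\mathcal F}(\hat\theta_f-\theta)^2\Big]\le V^*+o(1).\tag{2}$$

*If in addition $\inf_{f\in\mathcal F}V_f$ is bounded away from zero, then*

$$\liminf_{n\to\infty}P\big(\theta\in\mathrm{CI}_f\text{ for every }f\in\mathcal F\big)\ge1-\alpha.$$

The supremum in (2) is inside the expectation. The result therefore covers every method of selection from the library, including tuning on the estimation labels.

**Remark 1** (Efficiency)**.** *Let $\mu(u)=E[M_i^*\mid U_i=u]$. If some sequence of ensembles has $E[(f(U_i)-\mu(U_i))^2]\to0$, then $V^*=V_\mu+o(1)$. The quantity $V_\mu$ is the efficiency bound in Proposition 3 of Carlson and Dell (2025), rescaled from $N$ records to $n$ labels. Their consistency assumption is thus needed only for one ensemble, which the researcher does not have to find.*

**Theorem 4.** *Under Assumptions 1 and 2, fix the library and let $n$ range over the positive integers. The following are equivalent:*

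- *(a) $\sqrt j\,\gamma_j\to0$.*
- *(b) Some annotation rules have $\sqrt n\,E[\Delta]\to0$, uniformly over $P$ and $N\ge n$.*
- *(c) Some annotation rules satisfy (2), uniformly over $P$ and $N\ge n$.*

*Likewise, $\sqrt n\,E[\Delta]$ can be kept uniformly bounded if and only if $\sqrt j\,\gamma_j$ is bounded. If $\gamma_j\asymp j^{-p}$ with $0<p<1$, then*

$$\inf_{\text{rules}}\ \sup_PE[\Delta]\asymp n^{-p}\quad\text{uniformly over }N\ge8n.$$

We call a library satisfying (a) *safe*. The necessity statements concern estimators of the MARS form and the worst case over $P$. They do not apply to a researcher who can credibly commit to a single analysis.

### 3.5 Annotation Algorithm

The rule in Theorem 3 has four steps.

1. **Blocking:** Split the corpus into a slowly growing number of blocks and treat them independently. This yields a central limit theorem.

2. **Thinning:** Within a block, start with every record at annotation probability $\pi$. After an initial rounding to a power of two, repeatedly discard about half the surviving records and double the probabilities of the rest.

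3. **Rounding:** Carry out each stage by a martingale. Each increment is a Gaussian vector conditioned to be nearly orthogonal to every $h\in\mathcal H$. Small margins imply that this event has at least exponentially small probability. Conditioning cannot increase the variance in any direction. We choose the coordinate scales so that it also barely decreases the variance of any single coordinate. These two facts give the factor $(1-\delta)^{-1}$.

4. **Estimation:** Annotate the survivors, choose any $f\in\mathcal F$, and report $\hat\theta_f$ and $\mathrm{CI}_f$.

## 4 Applications

### 4.1 Finite Lists of Models and Prompts

Suppose $|\mathcal F|=K$. Then $\gamma_j=0$ for $j\ge K$, since $\mathcal H$ spans at most $K-1$ dimensions.

For $j<K$, the symmetric convex hull of $K$ points in the Euclidean unit ball of $\mathbb R^j$ has volume at most $(C\sqrt{\log(1+K/j)}/j)^j$ (Carl and Pajor, 1988; Gluskin, 1989). Shattering at margin $\gamma$ places $[-\gamma,\gamma]^j$ inside $2\sqrt j$ times such a hull. Hence

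$$\gamma_j\le C\sqrt{\frac{\log(1+K/j)}j},\qquad \sqrt n\,\Psi(n)\le C\sqrt{\log(1+K/n)}.$$

This recovers Spencer's rate. By Theorem 3, any list of $K=o(n)$ imputation functions can be searched without correction.

The order cannot be improved. Take a Hadamard matrix of order $m\in[2n,4n]$, and let the library consist of its rows and their negatives, viewed as functions on $m$ points. Every sign vector divided by $\sqrt m$ is an ensemble. Thus $K\le8n$ and $\gamma_{2n}\ge n^{-1/2}$, and Theorem 1 applies.

### 4.2 Linear Heads

Let $e(u)$ be an embedding in the unit ball of $\mathbb R^d$, and let the library consist of the functions $\beta^{\mathsf T}e(u)$ with $|\beta|\le1$. Averaging over sign patterns gives $\gamma_j\le2/\sqrt j$, and $\gamma_j=0$ for $j>d$. So $\Psi(n)\le4\sqrt d/n$, and $d=o(n)$ suffices for Theorem 3.

If $d\ge2n$ and the range of $e$ contains an orthonormal basis, then $\gamma_{2n}=\sqrt{2/n}$. For $N\ge8n$, no rule then makes the worst-case spread negligible.

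### 4.3 Combining Confidence Scores

Suppose $k$ models produce scores that jointly range over $[0,1]^k$, with $k$ fixed. The researcher may combine them by any 1-Lipschitz function with values in $[-1,1]$. Then $\gamma_j\asymp j^{-1/k}$. The upper bound holds because some two of any $j$ points are that close, and a grid gives the lower bound.

All three regimes of Theorem 4 occur:

| Number of scores | Minimax value of $\sqrt n\,E[\Delta]$ for $N\ge8n$ |
|---|---|
| $k=1$ | tends to zero |
| $k=2$ | of constant order |
| $k\ge3$ | of order $n^{1/2-1/k}$ |

### 4.4 Nested Topic Adjustments

A library can be safe even though its spread under independent annotation is an unbounded multiple of $n^{-1/2}$. Let $u\in\{0,1\}^{\mathbb N}$ locate a document in a hierarchy of topics. Consider the functions

$$f(u)=\sum_{k\ge1}a_k\,s_k(u_1,\dots,u_k),\qquad a_k=\frac{2^{-k/2}}{3\sqrt k},$$

where the $s_k$ are arbitrary sign functions. Among $j>2^k$ points, two share their first $k$ digits, so $\gamma_j\le2\sum_{l>k}a_l$. Thus $\gamma_j=O((j\log j)^{-1/2})$ and the library is safe.

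Now take uniform digits and independent annotation with $\pi\le1/2$. By (1),

$$\Delta=\frac2n\sum_ka_k\sum_{\text{cells at depth }k}\Big|\sum_{i\in\text{cell}}(A_i-\pi)\Big|.$$

If $2^k\le n$, each inner sum has variance $s^2\ge n2^{-k-1}$ and fourth moment at most $5s^4$. Its mean absolute value is therefore at least $s/\sqrt5$. Summing over these $k$ gives $\sqrt n\,E[\Delta]\ge c\sqrt{\log n}$.

### 4.5 Context-Specific Weights

The regression and causal estimands in MARS are built from means of the form $E[Z_iM_i^*]$. Suppose $Z_i$ is observed before annotation and scaled so that $|Z_i|\le1$. Treat $(U_i,Z_i)$ as the record, $Z_iM_i^*$ as the label, and $\{zf(u):f\in\mathcal F\}$ as the library. If this library shatters the points $(u_a,z_a)$ at margin $\gamma>0$, then $\mathcal F$ shatters the points $u_a$ at margin $\gamma$. Theorems 2 and 3 therefore hold for such a mean with the original margins.

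## 5 Conclusion

Random validation removes the bias of each imputation function but leaves room to choose among the resulting estimates. For bounded means and a fixed, prespecified library, annotation design can remove this room, uniformly over data distributions, exactly when the margins are $o(j^{-1/2})$. Doing so requires no change to the MARS estimator, its standard error, or any record's annotation probability, and it has no first-order cost in variance.

Three questions remain open: whether the factor $e^{C/\delta}$ can be made polynomial in $1/\delta$, when the rule can be implemented at scale, and what the corresponding characterization is for a single distribution $P$.

## References

Alon, N., S. Ben-David, N. Cesa-Bianchi, and D. Haussler (1997): "Scale-sensitive dimensions, uniform convergence, and learnability," *Journal of the ACM*, 44, 615–631.

Angelopoulos, A. N., S. Bates, C. Fannjiang, M. I. Jordan, and T. Zrnic (2023): "Prediction-powered inference," *Science*, 382, 669–674.

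Bansal, N. (2019): "On a generalization of iterated and randomized rounding," in *Proceedings of STOC*.

Baumann, J., et al. (2025): "Large language model hacking: Quantifying the hidden risks of using LLMs for text annotation," arXiv preprint.

Berk, R., L. Brown, A. Buja, K. Zhang, and L. Zhao (2013): "Valid post-selection inference," *Annals of Statistics*, 41, 802–837.

Bourgain, J. and V. D. Milman (1987): "New volume ratio properties for convex symmetric bodies in $\mathbb R^n$," *Inventiones Mathematicae*, 88, 319–340.

Brascamp, H. J. and E. H. Lieb (1976): "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems," *Journal of Functional Analysis*, 22, 366–389.

Carl, B. and A. Pajor (1988): "Gelfand numbers of operators with values in a Hilbert space," *Inventiones Mathematicae*, 94, 479–504.

Carlson, J. and M. Dell (2025): "A unifying framework for robust and efficient inference with unstructured data," version of March 20, 2025; revised as arXiv:2505.00282. Numbered results refer to the March version.

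Chou, C. C., B. Q. Huynh, A. Koenecke, and E. T. Chin (2026): "Adversarial multiplicity: Cherry-picked models and the limits of disclosure," arXiv:2611.07378.

Cytrynbaum, M. (2026): "The limits of experimental design: Covariate balance beyond low dimension," arXiv:2608.18057.

Dadush, D., A. Nikolov, K. Talwar, and N. Tomczak-Jaegermann (2018): "Balancing vectors in any norm," in *Proceedings of FOCS*.

Deville, J.-C. and Y. Tillé (2004): "Efficient balanced sampling: The cube method," *Biometrika*, 91, 893–912.

Egami, N., M. Hinck, B. Stewart, and H. Wei (2023): "Using imperfect surrogates for downstream inference," *Advances in Neural Information Processing Systems*, 36.

Giannopoulos, A. (1997): "On some vector balancing problems," *Studia Mathematica*, 122, 225–234.

Gluskin, E. D. (1989): "Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces," *Mathematics of the USSR-Sbornik*, 64, 85–96.

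Harshaw, C., F. Sävje, D. A. Spielman, and P. Zhang (2024): "Balancing covariates in randomized experiments with the Gram–Schmidt walk design," *Journal of the American Statistical Association*, 119, 2934–2946.

Matoušek, J. (1995): "Tight upper bounds for the discrepancy of half-spaces," *Discrete & Computational Geometry*, 13, 593–601.

Matoušek, J., E. Welzl, and L. Wernisch (1993): "Discrepancy and approximations for bounded VC-dimension," *Combinatorica*, 13, 455–466.

Mendelson, S. (2011): "Discrepancy, chaining and subgaussian processes," *Annals of Probability*, 39, 985–1026.

Mendelson, S. and R. Vershynin (2003): "Entropy and the combinatorial dimension," *Inventiones Mathematicae*, 152, 37–55.

Novak, E. (1988): *Deterministic and Stochastic Error Bounds in Numerical Analysis*, Springer.

Robins, J. M., A. Rotnitzky, and L. P. Zhao (1994): "Estimation of regression coefficients when some regressors are not always observed," *Journal of the American Statistical Association*, 89, 846–866.

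Rudelson, M. and R. Vershynin (2006): "Combinatorics of random processes and sections of convex bodies," *Annals of Mathematics*, 164, 603–648.

Spencer, J. (1985): "Six standard deviations suffice," *Transactions of the American Mathematical Society*, 289, 679–706.

## 6 Appendix

### 6.1 Auxiliary Results

Fix the corpus. For a vector $z$ indexed by records, write $\|z\|_{\mathcal H}=\sup_{h\in\mathcal H}\sum_iz_ih(U_i)$, and write $|z|$ for the Euclidean norm. For an equally weighted rule, $\Delta=\|A-\pi\mathbf 1\|_{\mathcal H}/n$.

The upper bounds involve only subsets of the corpus, so in proving them we set $\gamma_j=0$ for $j>N$. If $\gamma_1=0$, the library is a single function, and independent rounding gives Lemma 4. In Lemmas 1–4 we therefore assume $\gamma_1>0$. Put

$$t_j=2\gamma_j+2^{-j}\gamma_1,\qquad \tau_i=t_{\lceil i/2\rceil},\qquad b_m=\Big(\frac1m\sum_{i\le m}\sqrt{\tau_i}\Big)^2,\qquad\Gamma(m)=\sum_{j\le m}\gamma_j.$$

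The first three sequences are positive and nonincreasing. Extend $\Gamma$ by linear interpolation to a concave function with $\Gamma(0)=0$. Hardy's inequality gives

$$\sum_{q\le m}b_q\le4\sum_{i\le m}\tau_i\le24\,\Gamma(m).\tag{3}$$

Since $\mathcal F$ is countable, the maximizers chosen below can be taken measurable in the corpus.

#### 6.1.1 Volume

For a set $\sigma$ of records, let $B_\sigma$ be the closure of $\{(h(U_i))_{i\in\sigma}:h\in\mathcal H\}$. A nonempty set in dimension zero has volume one.

**Lemma 1.** *If $|\sigma|=m$, then $\operatorname{vol}(B_\sigma)\le4^m\prod_{i\le m}\tau_i$.*

*Proof.* For a compact convex set $D\subset\mathbb R^m$ and $t>0$, let $D_I$ be its projection on the coordinates $I$, and let $D_I^t=\{y:y+[0,t]^I\subset D_I\}$. We first show that

$$\operatorname{vol}(D)\le\sum_{I\subset\{1,\dots,m\}}t^{m-|I|}\operatorname{vol}(D_I^t).\tag{4}$$

This is trivial for $m=0$. For $m\ge1$, let $D'$ be the projection that drops the last coordinate, and let $D''=\{y:y+[0,t]e_m\subset D\}$. Each fiber of $D$ in the last direction is an interval, and its length $\ell$ satisfies $\ell\le t+(\ell-t)_+$. Hence

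$$\operatorname{vol}(D)\le t\operatorname{vol}(D')+\operatorname{vol}(D'').$$

The induction hypothesis bounds the first term by the terms of (4) with $m\notin I$. For the second, apply the hypothesis to each slice $E_z=\{y:(y,z)\in D''\}$. If $y\in(E_z)_I^t$, then $(y,z)\in D^t_{I\cup\{m\}}$. Integrating over $z$ gives the remaining terms of (4).

We now prove the lemma by induction on $m$. Apply (4) to $D=B_\sigma$ with $t=\tau_m$. If $B_I$ contains a translate of $[0,t]^I$, then by symmetry and convexity it contains $[-t/2,t/2]^I$, so $\gamma_{|I|}\ge t/2$. Since $t>2\gamma_{\lceil m/2\rceil}$, only sets with $j=|I|<m/2$ contribute. Each contributes at most

$$\tau_m^{m-j}4^j\prod_{i\le j}\tau_i\le2^m\prod_{i\le m}\tau_i,$$

and there are at most $2^m$ of them. □

#### 6.1.2 Gaussian measure of the balanced directions

**Lemma 2.** *For a set $I$ of $m\ge1$ records, the set*

$$L_I=\{z\in[-1,1]^I:\|z\|_{\mathcal H}\le mb_m\}$$

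*has standard Gaussian measure at least $e^{-C_0m}$, where $C_0$ is universal.*

*Proof.* Write $b=b_m$. Since $y\le e^{\sqrt y}$ for $y\ge0$, every $j\le m$ satisfies

$$\prod_{i\le j}(\tau_i/b)\le\exp\Big(\sum_{i\le m}\sqrt{\tau_i/b}\Big)=e^m.$$

By Lemma 1, $\operatorname{vol}(B_\sigma)\le e^m(4b)^{|\sigma|}$ for all $\sigma\subset I$. Adding one coordinate segment at a time gives

$$\operatorname{vol}(B_I+[-b,b]^m)=\sum_{\sigma\subset I}(2b)^{m-|\sigma|}\operatorname{vol}(B_\sigma)\le(6eb)^m.$$

Let $D=B_I+\{y:\|y\|_1\le mb\}$. Rounding toward zero shows that the $\ell_1$ ball in this sum is covered by the cubes $bk+[-b,b]^m$ with $k\in\mathbb Z^m$ and $\|k\|_1\le m$. There are at most $2^m\binom{2m}m\le8^m$ such $k$. Thus $\operatorname{vol}(D)\le(48eb)^m$.

The Bourgain–Milman (1987) inequality states that every symmetric convex body $D\subset\mathbb R^m$ and its polar $D^\circ$ satisfy $\operatorname{vol}(D)\operatorname{vol}(D^\circ)\ge(c/m)^m$. Here

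$$D^\circ=\{z:\|z\|_{\mathcal H}+mb\|z\|_\infty\le1\},$$

so $mbD^\circ\subset L_I$ and $\operatorname{vol}(L_I)\ge(c/48e)^m$. Finally, the Gaussian density is at least $5^{-m}$ on $[-1,1]^m$. □

#### 6.1.3 Choosing the coordinate scales

**Lemma 3.** *Let $L\subset\mathbb R^m$ be compact, convex, and symmetric, with Gaussian measure at least $e^{-C_0m}$. Let $\delta\in(0,1/2]$. There is $\rho\in(0,1]^m$ with $\sum_i\rho_i^2\ge me^{-2C_0/\delta}$ such that a standard Gaussian vector $G$, conditioned on $(\rho_iG_i)_i\in L$, has mean zero and satisfies:*

1. *$E[G_i^2]\ge1-\delta$ for all $i$.*
2. *$E\langle v,G\rangle^2\le|v|^2$ and $Ee^{\langle v,G\rangle}\le e^{|v|^2/2}$ for all $v$.*
3. *$E\exp(-\sum_ia_iG_i^2)\le\exp(-\frac14\sum_ia_i)$ whenever $0\le a_i\le1/8$ for all $i$.*

*Proof.* The conditioning event has probability $p(\rho)=\int_L\prod_i\rho_i^{-1}\phi(z_i/\rho_i)\,dz$, where $\phi$ is the standard normal density. This function is smooth and positive, and

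$$\frac{\partial\log p}{\partial\log\rho_i}=E[G_i^2]-1.$$

Choose $\rho$ to maximize $\log p(\rho)+\delta\sum_i\log\rho_i$ over $(0,1]^m$. A maximizer exists because $p\le1$, so the objective tends to $-\infty$ as any coordinate tends to zero. Every coordinate can be decreased, so every partial derivative at the maximizer is nonnegative. This proves part 1.

Comparison with $\rho=\mathbf 1$ gives $\delta\sum_i\log\rho_i\ge-C_0m$. The bound on $\sum_i\rho_i^2$ follows from the inequality of arithmetic and geometric means. Symmetry gives $EG=0$.

The Brascamp–Lieb (1976) inequality gives $\operatorname{Var}(F)\le E|\nabla F|^2$ for smooth $F$, under any probability density that is a log-concave function times the standard Gaussian density. It applies to $G$ and to every linear exponential tilt of $G$. Hence $\lambda\mapsto\log Ee^{\lambda\langle v,G\rangle}$ has second derivative at most $|v|^2$, which proves part 2.

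For part 3, let $F=\sum_ia_iG_i^2$ and $\psi(\lambda)=\log Ee^{-\lambda F}$. The law tilted by $e^{-\lambda F}$, with $\lambda\ge0$, is symmetric and satisfies the same inequality. Thus

$$\psi''(\lambda)\le4\sum_ia_i^2E_\lambda[G_i^2]\le4\sum_ia_i^2.$$

By part 1, $\psi'(0)\le-\frac12\sum_ia_i$. Therefore $\psi(1)\le-\frac12\sum_ia_i+2\sum_ia_i^2\le-\frac14\sum_ia_i$. □

#### 6.1.4 Rounding

**Lemma 4.** *For any $m$ records, any $x^0\in[0,1]^m$, and any $\delta\in(0,1/2]$, there is a random $\xi\in\{0,1\}^m$ with $E\xi=x^0$ such that, for all $v\in\mathbb R^m$:*

1. *$\operatorname{Var}\langle v,\xi\rangle\le(1-\delta)^{-1}\sum_iv_i^2\operatorname{Var}(\xi_i)$.*
2. *$E\exp\langle v,\xi-x^0\rangle\le\exp(16|v|^2)$.*
3. *$(E\|\xi-x^0\|_{\mathcal H}^2)^{1/2}\le e^{C/\delta}\,\Gamma(m)$.*

*Proof.* **The walk.** Start at $x^0$. At state $x$, let $W=\sum_i\sqrt{x_i(1-x_i)}$, and stop if $W=0$. Otherwise, define

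$$I_k=\{i:2^{-k-1}<\min(x_i,1-x_i)\le2^{-k}\},\qquad k\ge1.$$

Choose $k$ to maximize $|I_k|2^{-k/4}$, and set $I=I_k$, $q=|I|$, and $r=2^{-k-1}$. Since $W\le\sum_l|I_l|2^{-l/2}$ and $\sum_{l\ge1}2^{-l/4}<6$,

$$q\,2^{-k/4}\ge W/6.\tag{5}$$

Take $\rho$ and $G$ from Lemma 3 applied to $L_I$. Move coordinate $i\in I$ by $d_i=r\rho_iG_i$, and leave the others fixed. Then $|d_i|\le r$, so the walk is a martingale in $[0,1]^m$. Also $\|d\|_{\mathcal H}\le rqb_q$. Let $\xi$ be its almost sure limit, so that $E\xi=x^0$.

**The limit is integral.** The second derivative of $\sqrt{y(1-y)}$ is $-\frac14(y(1-y))^{-3/2}$. Along the move of a coordinate in $I$, we have $0<y(1-y)\le3r$. Let $W'$ denote the next value of $W$. Taylor's theorem and Lemma 3 give, conditionally on the past,

$$E[W-W']\ge\frac{(3r)^{-3/2}}8\sum_{i\in I}E[d_i^2]\ge\kappa q\sqrt r,\qquad\kappa=\frac{e^{-2C_0/\delta}}{84}.\tag{6}$$

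So the sum of $\sqrt r$ over all steps is almost surely finite. By (5), $r\ge\frac12(W/6m)^4$. Hence $W\to0$ and $\xi\in\{0,1\}^m$.

**Part 1.** By Lemma 3, each step satisfies

$$E\langle v,d\rangle^2\le\sum_{i\in I}v_i^2r^2\rho_i^2\le(1-\delta)^{-1}\sum_iv_i^2E[d_i^2]$$

conditionally on the past. Sum over steps and use the orthogonality of martingale increments.

**Part 2.** First suppose $|v_i|\le1/16$ for all $i$. Let $Y=\sum_iv_ix_i+16\sum_iv_i^2x_i(1-x_i)$. Its increment is

$$Y'-Y=\sum_i\tilde v_id_i-16\sum_iv_i^2d_i^2,\qquad \tilde v_i=v_i+16v_i^2(1-2x_i),$$

and $|\tilde v_i|\le2|v_i|$. Put $Q=\sum_{i\in I}v_i^2r^2\rho_i^2$. By Cauchy–Schwarz and parts 2 and 3 of Lemma 3, conditionally on the past,

$$Ee^{Y'-Y}\le\big(Ee^{2\sum_i\tilde v_id_i}\big)^{1/2}\big(Ee^{-32\sum_iv_i^2d_i^2}\big)^{1/2}\le e^{4Q}e^{-4Q}=1.$$

Thus $e^Y$ is a bounded supermartingale, and $Ee^{\langle v,\xi-x^0\rangle}\le e^{4|v|^2}$. For general $v$, a coordinate with $|v_i|>1/16$ adds at most $|v_i|\le16v_i^2$ to the exponent. Applying the preceding bound to the other coordinates proves part 2.

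**Part 3.** Let $H(w)=\int_0^wb_{\lceil u/6\rceil}\,du$. This function is concave, with supergradient $b_{\lceil W/6\rceil}$ at $W$. By (5), $b_{\lceil W/6\rceil}\ge b_q$. Hence (6) gives

$$E[H(W)-H(W')]\ge\kappa q\sqrt r\,b_q\ge\kappa\,rqb_q.$$

Let $c_t$ be the value of $rqb_q$ at step $t$, which is known before that step. Telescoping and (3) show that, conditionally on the past before step $t$,

$$E\sum_{s\ge t}c_s\le\frac{H(6m)}\kappa\le\frac{144\,\Gamma(m)}\kappa.$$

Since $(\sum_tc_t)^2\le2\sum_tc_t\sum_{s\ge t}c_s$, applying this bound twice gives $E(\sum_tc_t)^2\le2(144\,\Gamma(m)/\kappa)^2$. Finally, $\|\xi-x^0\|_{\mathcal H}\le\sum_tc_t$. □

#### 6.1.5 A maximal inequality

**Lemma 5.** *Fix $m$ records and functions $\psi_i:[-1,1]\to[-8,8]$ that are 8-Lipschitz. Let $\chi\in[-1,1]^m$ be random with $Ee^{\langle v,\chi\rangle}\le e^{16|v|^2}$ for all $v$. Then for every integer $j\ge1$,*

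$$E\sup_{f\in\mathcal F}\Big|\sum_i\chi_i\psi_i(f(U_i))\Big|\le C\Big[m\big(\gamma_j+1/j\big)+\sqrt{mj\log(2j)}\Big].$$

*Proof.* We use Theorem 1 of Mendelson and Vershynin (2003). For a class of functions bounded by one, any probability measure $\nu$, and $0<t<1$, a $t$-separated subset in $L^2(\nu)$ has at most $(2/t)^{C\operatorname{vc}(ct)}$ elements. Here $\operatorname{vc}(s)$ is the largest size of a set admitting a level function $l$ with the following property: for each subset, some member of the class is at least $l+s$ on that subset and at most $l$ on the rest.

Restrict $\mathcal F$ to the $m$ records and take $\nu$ uniform. Subtracting the functions for complementary subsets shows that $\operatorname{vc}(s)<j$ whenever $s>\gamma_j$.

Set $t=\gamma_j/c+1/j$. If $t\ge1$, the claim follows from the trivial bound $8m$. Otherwise there is a $t$-net whose size has logarithm at most $Cj\log(2j)$. Replacing $f$ by a nearest net point changes the sum by at most $8mt$. The exponential moment bound shows that the expected maximum over the net is at most $C\sqrt{mj\log(2j)}$. □

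### 6.2 Proofs

#### 6.2.1 Proposition 1

*Proof.* Let $p(y,z)$ be the fixed law of $(M_i^*,F_i)$, and let $p_F$ be its second marginal. For large $n$, define the law

$$q_n(y,z)=p(y,z)+(2y-1)\,p_F(z)\,a/\sqrt n.$$

It has the same second marginal, and its label mean is $\theta+a/\sqrt n$. Draw labels from its first marginal. Let $U_i=(F_i^1,\dots,F_i^{K_n})$ have coordinates that are iid from $q_n(\cdot\mid M_i^*)$ given the label. The library consists of the coordinate maps.

Define

$$\Lambda_k=\prod_{i:A_i=1}\frac{p(F_i^k\mid M_i^*)}{q_n(F_i^k\mid M_i^*)}.$$

The researcher reports classifier $k$ with probability $\Lambda_k/\sum_l\Lambda_l$.

Condition on $A$ and the annotated labels, and suppose $\sum_iA_i\le2n$, which has probability tending to one. The $\Lambda_k$ are iid with mean one. Their second moment is at most $(1+O(1/n))^{2n}=O(1)$.

For any set of prediction vectors on the annotated records, let $J_k$ indicate that the vector of classifier $k$ belongs to it. Then

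$$\bigg|E\,\frac{\sum_k\Lambda_kJ_k}{\sum_k\Lambda_k}-E[\Lambda_1J_1]\bigg|\le E\Big|1-\frac1{K_n}\sum_k\Lambda_k\Big|=O(K_n^{-1/2}).$$

The term $E[\Lambda_1J_1]$ is the probability of that set under $\prod_{i:A_i=1}p(\cdot\mid M_i^*)$. The reported predictions on unannotated records are independent of the annotated records and are iid from $p_F$.

The reader's data are therefore within $o(1)$ in total variation of a law $\tilde P_n$ that differs from the law without search only in the marginal distribution of the annotated labels. These have mean $\theta+a/\sqrt n$ in place of $\theta$. By the coverage assumption, the test $\{\theta+a/\sqrt n\notin\mathcal C_n\}$ has asymptotic size at most $\alpha$ under $\tilde P_n$.

The log likelihood ratio between the two laws depends only on $A$ and the annotated labels. Under the two laws it is asymptotically normal with means $\pm s^2/2$ and variance $s^2=a^2/(\theta(1-\theta))$. The Neyman–Pearson lemma bounds the limiting power by $\Phi(s-z_{1-\alpha})$. □

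#### 6.2.2 Theorem 1

*Proof.* Let $u_1,\dots,u_j$ be shattered at margin $\gamma>0$, and let $U_i$ be supported on these points. Write $\hat p_a$ for the share of the corpus equal to $u_a$, and $w(a)$ for the total weight on those records. Choosing the sign pattern of $w(a)-\hat p_a$ in (1) gives

$$\Delta\ge\gamma\sum_{a=1}^j|w(a)-\hat p_a|.$$

If $u_a$ has probability $1/(2n)$, then

$$E\Big|\hat p_a-\frac1{2n}\Big|\le\frac1{\sqrt{2nN}}\le\frac1{4n}.$$

For the first claim, take $j=2n$ and the uniform law. Let $T$ index the points with no annotated record. Then $E|T|\ge n$, and $w(a)=0$ for $a\in T$. Hence

$$\frac{E[\Delta]}\gamma\ge E\sum_{a\in T}\hat p_a\ge\frac{E|T|}{2n}-\frac12\sum_aE\Big|\hat p_a-\frac1{2n}\Big|\ge\frac14.$$

For the second claim, give probability $1/(2n)$ to each of $u_1,\dots,u_{j-1}$, and the remainder to $u_j$. Each $w(a)$ is a multiple of $1/n$, so $E|w(a)-\hat p_a|\ge1/(4n)$ for $a<j$. Thus $E[\Delta]\ge\gamma(j-1)/(4n)\ge\gamma j/(8n)$.

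In both cases let $\gamma\uparrow\gamma_j$. The claims are trivial if $\gamma_j=0$. □

#### 6.2.3 Theorem 2

*Proof.* Choose the integer $J\ge0$ with $2^{-J-1}<\pi\le2^{-J}$, and set $y^{J+1}=\pi\mathbf 1$. For $\ell=J,\dots,0$, apply Lemma 4 to $x^\ell=2^\ell y^{\ell+1}$ on its support, obtaining $\xi^\ell$, and set $y^\ell=2^{-\ell}\xi^\ell$. This is well defined because $x^J\in[0,1]^N$ and $x^\ell\in\{0,1/2\}^N$ for $\ell<J$. Put $A=y^0$, so that

$$A-\pi\mathbf 1=\sum_{\ell=0}^J2^{-\ell}(\xi^\ell-x^\ell).\tag{7}$$

The vectors $y^{J+1},\dots,y^0$ form a martingale, which proves the first property. Summing part 1 of Lemma 4 over stages gives

$$\operatorname{Var}\langle v,y^\ell\rangle\le(1-\delta)^{-1}\sum_iv_i^2\operatorname{Var}(y_i^\ell)$$

for every $\ell$. The case $\ell=0$ is the second property.

Let $m_\ell$ be the support size of $x^\ell$, and let $\bar m_\ell=2^{\ell+1}n$. We have $m_J=N\le\bar m_J$. For $\ell<J$, $m_\ell=\sum_i\xi_i^{\ell+1}$ has mean $\bar m_\ell$, and by the last display its variance is at most $2\bar m_\ell$. In all cases,

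$$(E[m_\ell^2])^{1/2}\le2\bar m_\ell.\tag{8}$$

Concavity gives $\Gamma(m_\ell)\le\Gamma(\bar m_\ell)(1+m_\ell/\bar m_\ell)$. By (7), (8), part 3 of Lemma 4, and Minkowski's inequality,

$$(E[\Delta^2])^{1/2}\le6e^{C/\delta}\sum_{\ell}\frac{\Gamma(\bar m_\ell)}{\bar m_\ell}\le6e^{C/\delta}\sum_{j\le N}\gamma_j\sum_{\ell:\,\bar m_\ell>j-1}\frac1{\bar m_\ell}.$$

The inner sum is at most $2/\max(j-1,2n)\le4/\max(j,n)$. Enlarging $C$ gives the third property. Note that $n$ need not be an integer. □

#### 6.2.4 Theorem 3

*Proof.* Choose $\delta\to0$ and integers $R\to\infty$ so slowly that $R\le n^{1/4}$ and $Re^{C/\delta}\sqrt n\,\Psi(n)\to0$, with $C$ from Theorem 2. Split the indices into $R$ deterministic blocks whose sizes differ by at most one. Apply Theorem 2 independently in each block, with score $\pi$. Block $b$ has budget $n_b\in[n/(2R),2n/R]$.

**Spread.** Let $\Delta_b$ be the spread within block $b$. Then $\Delta\le\sum_b(n_b/n)\Delta_b$. Since $\Psi(n_b)\le(n/n_b)\Psi(n)$,

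$$(E[\Delta^2])^{1/2}\le Re^{C/\delta}\Psi(n)=o(n^{-1/2}).$$

**Risk.** Choose a nonrandom ensemble $f^*$ with $V_{f^*}\le V^*+1/n$. Write $\sqrt n(\hat\theta_{f^*}-\theta)=\sum_bT_b$, where

$$T_b=\frac1{\sqrt n}\sum_{i\in b}\Big[\pi(M_i^*-\theta)+(A_i-\pi)\big(M_i^*-f^*(U_i)\big)\Big].$$

The $T_b$ are independent and centered. The two parts of each are uncorrelated, because $A_i$ has mean $\pi$ given all the data. By the second property in Theorem 2,

$$v_n:=\operatorname{Var}\Big(\sum_bT_b\Big)\le\frac{V_{f^*}}{1-\delta}=V^*+o(1).$$

Since $\hat\theta_f$ is affine in $f$,

$$\sup_{f\in\mathcal F}|\hat\theta_f-\theta|\le|\hat\theta_{f^*}-\theta|+\Delta.\tag{9}$$

Minkowski's inequality and $V^*\le4$ now give (2).

**Normality.** Apply (7), (8), and part 2 of Lemma 4 within a block. They show that $\sum_{i\in b}(A_i-\pi)(M_i^*-f^*(U_i))$ has $L^4$ norm at most

$$C\sum_\ell2^{-\ell}\sqrt{2^\ell n_b}\le C\sqrt{n_b}.$$

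The iid sum $\sum_{i\in b}\pi(M_i^*-\theta)$ obeys the same bound. Thus $\sum_bE[T_b^4]\le C/R\to0$. Along any subsequence with $v_n\to v$, we obtain $\sum_bT_b\to N(0,v)$ in distribution. This follows from Lyapunov's theorem if $v>0$, and from Chebyshev's inequality if $v=0$.

**Standard errors.** Write $e_i=M_i^*-f(U_i)$. Using $(A_i-\pi)^2=\pi(1-\pi)+(1-2\pi)(A_i-\pi)$, we have

$$\hat V_f=\pi\Big(\frac1N\sum_iM_i^{*2}-\hat\theta_f^2\Big)+\frac{1-\pi}N\sum_ie_i^2+\frac1n\sum_i(A_i-\pi)\big[2\pi M_i^*e_i+(1-2\pi)e_i^2\big].$$

We treat the three terms uniformly in $f$. By (2), the first is $\pi\operatorname{Var}(M_i^*)+o_p(1)$.

For the other two, set $j_\ell=\lceil2^{\ell/2}\sqrt n\rceil$. Summing a geometric series gives

$$\sum_{\ell\ge0}\gamma_{j_\ell}\le\sum_{\ell\ge0}\frac{\Gamma(j_\ell)}{j_\ell}\le C\Psi(\sqrt n)\le C\sqrt n\,\Psi(n)\to0.\tag{10}$$

Symmetrization and Lemma 5, with independent signs, $m=N$, and $j=j_0$, show that the second term is $(1-\pi)E[e_i^2]+o_p(1)$.

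In the third term, the bracket is a function of $f(U_i)$ that is bounded by 8 and is 8-Lipschitz. In block $b$, apply Lemma 5 to stage $\ell$ of (7) with $j=j_\ell$, conditionally on the data and the earlier stages. By (8), the expected supremum of the absolute value of that block's sum is at most

$$Cn_b\sum_{\ell\ge0}\bigg[\gamma_{j_\ell}+\frac1{j_\ell}+\sqrt{\frac{j_\ell\log(2j_\ell)}{2^\ell n_b}}\bigg].$$

This is $o(n_b)$ uniformly in $b$, by (10) and $n_b\ge n^{3/4}/2$. Hence $\sup_f|\hat V_f-V_f|\to0$ in probability.

**Coverage.** Any subsequence has a further subsequence on which $v_n\to v$ and $\inf_{f\in\mathcal F}V_f\to\underline V>0$. Necessarily $v\le\underline V$. By (9) and the preceding steps, the lower limit of the simultaneous coverage probability along it is at least

$$P\big(|N(0,v)|<z_{1-\alpha/2}\sqrt{\underline V}\big)\ge1-\alpha.\qquad\square$$

#### 6.2.5 Theorem 4

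*Proof.* For every $N$,

$$\Psi(n)\le\bar\Psi(n):=\frac1n\sum_{j\le n}\gamma_j+\sum_{j>n}\frac{\gamma_j}j.$$

Under (a), $\sqrt n\,\bar\Psi(n)\to0$. The values of $\delta$ and $R$ in Theorem 3 can then be chosen without reference to $N$ or $P$. That theorem applies to every sequence of pairs $(N,P)$, so its conclusions hold uniformly. This gives (b) and (c).

Under (b), Theorem 1 gives $\sqrt n\,\gamma_{2n}\to0$. Monotonicity of the margins then gives (a).

Under (c), take $N=8n^2$ and $M_i^*=f_0(U_i)$ for a fixed $f_0\in\mathcal F$. Then $V^*\le\pi\to0$ for every law of $U_i$. Since $\Delta\le2\sup_f|\hat\theta_f-\theta|$, we get $\sqrt n\,E[\Delta]\to0$ uniformly over these laws. The proof of Theorem 1 places no restriction on the labels, so (a) follows again.

Finally, if $\gamma_j=O(j^{-p})$ with $0<p<1$, then $\bar\Psi(n)=O(n^{-p})$. The remaining claims follow from Theorem 1 and from Theorem 2 with $\delta=1/2$. □
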